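\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ran}{\mathcal{R}}
\newcommand{\lab}[1]{\textsf{#1}}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Discontinuity of the optimal partition on a nonlinearity interval\\ in parametric semidefinite optimization}
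\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how the optimal partition of a semidefinite optimization problem can jump inside a nonlinearity interval, when the objective is perturbed along a fixed direction and the interior point condition holds. Two partitions of $\R^n$ with the same dimensions occur as the value and a one-sided limit of the optimal partition if and only if their primal subspaces share a nonzero vector, their dual subspaces share a nonzero vector, and the dimensions are not $(1,1,1)$. Hence there are no jumps for matrices of order at most $3$. In contrast, for every $k\ge1$, an everywhere strictly complementary problem of order $2k+2$ can have $2^{k-1}$ jumps and no transition point. We also show that every parametric problem is a direct summand of a larger problem with no transition point, and that every semialgebraic curve of subspaces of fixed dimension is a direct summand of the primal subspace of such a problem. Finally, we show that the sensitivity bounds of Mohammad-Nezhad and Terlaky for the approximation of the optimal partition cannot be made uniform in the barrier parameter.
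\end{abstract}

\noindent\textbf{AMS classification:} 90C22, 90C31, 14P10

\section{Introduction}\label{sec:intro}
The subject of this paper is the continuity of the optimal partition for the semidefinite optimization (SDO) problems
\begin{align*}
&(\mathrm{P}_\epsilon)\qquad \min\big\{\langle C+\epsilon\bar C,X\rangle \mid \langle A^i,X\rangle=b_i,\ i=1,\dots,m,\ X\succeq0\big\},\\
&(\mathrm{D}_\epsilon)\qquad \max\Big\{b^Ty \mid \sum_{i=1}^m y_iA^i+S=C+\epsilon\bar C,\ S\succeq0\Big\}.
\end{align*}
All matrices belong to the space $\Sym^n$ of real symmetric matrices, and we call $n$ the order of the problem. We write $v(\epsilon)$ for the optimal value of $(\mathrm P_\epsilon)$ and put $\E:=\{\epsilon\mid v(\epsilon)>-\infty\}$. By a \emph{parametric problem} we always mean a pair that satisfies the two assumptions of~\cite{MT20}:
\begin{assumption}\label{ass1}
There is no nontrivial linear relation among $A^1,\dots,A^m$.
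\end{assumption}
\begin{assumption}[Interior point condition]\label{ass2}
$(\mathrm P_0)$ has a feasible solution $X\succ0$, and $(\mathrm D_0)$ has a feasible solution with $S\succ0$.
\end{assumption}

For $\epsilon\in\interior(\E)$, let $\B(\epsilon)$ be the largest column space of an optimal $X$, let $\N(\epsilon)$ be the largest column space of an optimal $S$, and let $\T(\epsilon):=(\B(\epsilon)+\N(\epsilon))^\perp$. The triple $\pi(\epsilon):=(\B(\epsilon),\T(\epsilon),\N(\epsilon))$ is the \emph{optimal partition}. \emph{Strict complementarity} means $\T(\epsilon)=\{0\}$.

Mohammad-Nezhad and Terlaky~\cite{MT20} introduced the nonlinearity intervals, on which these subspaces move while their dimensions stay fixed, and proposed them as regions of stability. A continuous family of matrices of constant rank has a continuous column space, so one may expect $\pi$ to be continuous on such an interval. We show that this is false, and we determine exactly which jumps can occur.

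\subsection{Related works}
The optimal partition approach to parametric linear optimization (LO), see e.g.,~\cite{AM92}, was carried over to SDO by Goldfarb and Scheinberg~\cite{GS99}, who computed the intervals on which $\pi$ is constant. In~\cite{MT20}, the existence of a nonlinearity interval is derived from strict complementarity and a continuity hypothesis, and the motion of an approximation of $\pi$ is bounded on such an interval. The continuity and smoothness of optimal solutions there are left open in~\cite[Section~6]{MT20}.

The closest work is that of Hauenstein, Mohammad-Nezhad, Tang, and Terlaky~\cite{HMTT22}, who proved that there are finitely many transition points. Their Example~1 and problem~(9) show that, on a nonlinearity interval, the optimal set mapping may be discontinuous and may have no continuous selection through the relative interiors of the optimal sets. In both examples $\pi$ is continuous. To our knowledge, it has remained open whether $\pi$ is always continuous, cf.~\cite[Section~6]{HMTT22}. Discontinuous optimal set mappings were also found for second-order conic optimization~\cite{MT21}. Bellon et al.~\cite{BHKM} classified the local behavior of the trajectory of optimal solutions, rather than that of the subspaces.

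Several ingredients of our constructions have precedents. Equations that identify a diagonal entry with an off-diagonal entry are familiar from Sturm's work on error bounds~\cite{St00}, and single problems without strict complementarity are constructed systematically in~\cite{WW10,Pa26}. The observation that a redundant inequality can create a transition point is from~\cite[Section~3.2]{MT20}. In Section~\ref{sec:universal}, we pass from a semidefinite factorization to a feasible set as in Gouveia, Parrilo, and Thomas~\cite{GPT13}. The local decomposition into positive products used there is in the spirit of Scheiderer's work on planar convex sets~\cite{Sch21}. What we have to add is exact control of the primal and dual ranks at every value of the parameter.

\subsection{Contributions}
Under Assumptions~\ref{ass1} and~\ref{ass2}, we obtain the following results.
\begin{itemize}
\item For every order $n$, we characterize the pairs formed by the value and a one-sided limit of $\pi$ at a point of a nonlinearity interval, see Theorem~\ref{thm:main}. Neither strict complementarity nor nondegeneracy is assumed. This yields the exact list of dimensions that force continuity, see Corollary~\ref{cor:types}.
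\item A single nonlinearity interval can contain a number of jumps exponential in $n$, see Proposition~\ref{prop:many}.
\item If the order may be increased, then any semialgebraic motion of a subspace of fixed dimension, and any parametric problem, can be placed as a direct summand inside one nonlinearity interval, see Theorem~\ref{thm:universal} and Corollary~\ref{cor:hide}. In particular, on a nonlinearity interval $v$ need not be differentiable, and there need not be any continuous selection of optimal solutions.
\item The approximation of the optimal partition studied in~\cite{MT20} admits no modulus of continuity that is uniform in the barrier parameter, see Proposition~\ref{prop:approx}.
\end{itemize}

\subsection{Organization of the paper}
Section~\ref{sec:prelim} collects the facts that we need. Section~\ref{sec:jumps} classifies the jumps, and Section~\ref{sec:universal} constructs problems without transition points. Section~\ref{sec:approx} treats the approximation of the optimal partition. Section~\ref{sec:conclusion} lists some open questions.

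\medskip\noindent
\textbf{Notation:} We use $\langle X,S\rangle:=\trace(XS)$, and $\|\cdot\|$ is the Frobenius norm. The column space of $X$ is $\ran(X)$, the unit vectors are $e_1,\dots,e_n$, and $(\cdot\,;\cdot)$ stacks column vectors. The distance $\dist(\cdot,\cdot)$ between two subspaces is the spectral norm of the difference of their orthogonal projections, and limits of subspaces refer to this distance. The symbol $[\,\cdot\,]$ equals $1$ if the enclosed statement is true and $0$ otherwise.

\section{Preliminaries}\label{sec:prelim}
\subsection{Optimal partition and nonlinearity intervals}
At every $\epsilon\in\interior(\E)$, the interior point condition holds, and the optimal sets are nonempty and uniformly bounded near $\epsilon$. A feasible pair is optimal if and only if $XS=0$. See~\cite[Sections~1--3]{MT20} for these facts. If an optimal pair satisfies $X+S\succ0$, then $\pi(\epsilon)=(\ran(X),\{0\},\ran(S))$.

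A \emph{partition} of $\R^n$ is a triple of mutually orthogonal subspaces whose sum is $\R^n$. Its \emph{type} is the triple $(n_\B,n_\T,n_\N)$ of their dimensions.

\begin{definition}[\cite{MT20,HMTT22}]
A \emph{nonlinearity interval} is a maximal open subinterval of $\interior(\E)$ on which $\pi$ has constant type and takes distinct values at distinct points. A \emph{transition point} is a point of $\interior(\E)$ at which the type is not locally constant.
\end{definition}

We use two operations on parametric problems. The \emph{direct sum} of two problems is the problem with block diagonal data formed from them. Its optimal value is the sum of the two optimal values, and its optimal partition is the direct sum of the two optimal partitions. For an invertible matrix $G$, the \emph{congruence} $X\mapsto GXG^T$, $S\mapsto G^{-T}SG^{-1}$ preserves $v$ and replaces the flag $\B\subseteq\N^\perp$ by its image under $G$. It thus acts on partitions as a homeomorphism that preserves types.

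In our constructions, Assumption~\ref{ass1} is enforced by discarding redundant equations. For Assumption~\ref{ass2}, recall that $(\mathrm D_0)$ is strictly feasible unless some nonzero $D\succeq0$ satisfies $\langle C,D\rangle\le0$ and $\langle A^i,D\rangle=0$ for all $i$. Hence $(\mathrm D_0)$ is strictly feasible whenever the optimal set of $(\mathrm P_0)$ is nonempty and bounded.

\subsection{Semialgebraic functions}
We refer to~\cite{BCR98} for real algebraic geometry. A family of subspaces is \emph{semialgebraic} if its orthogonal projection is a semialgebraic function of the parameter. By the Tarski--Seidenberg theorem, $v$, $\B$, $\T$, and $\N$ are semialgebraic. A semialgebraic function of one variable is analytic off a finite set, and it has one-sided limits if it is bounded. In particular, $\pi$ has both one-sided limits at every point of $\interior(\E)$. The next lemma is needed only in Section~\ref{sec:universal}.

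\begin{lemma}\label{lem:param}
Let $f:(0,1)\to\R^p$ be bounded and semialgebraic. Then there exist an integer $k\ge1$, a continuous map $Z:[0,\delta]\to\R^q$ with $\delta>0$, and a polynomial map $\Phi:\R^q\to\R^q$ such that
\begin{enumerate}
\item $\Phi(Z(u))=ue_1$, and the Jacobian of $\Phi$ at $Z(0)$ is nonsingular;
\item on $(0,\delta]$, the function $u^k$ and the components of $f(u^k)$ are among the coordinates of $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Puiseux's theorem, for a suitable $k$ the map $u\mapsto f(u^k)$ extends to a Nash map, i.e., an analytic semialgebraic map, near $0$. By the Artin--Mazur theorem~\cite[Theorem~8.4.4]{BCR98}, this map and $u$ itself are polynomials in $Z(u)$, where $Z$ is a Nash diffeomorphism from an interval around $0$ onto an open subset of a nonsingular real algebraic curve in some $\R^q$. Let $\Phi_1$ be the polynomial that gives $u$. Let $\Phi_2,\dots,\Phi_q$ vanish on the curve and have independent gradients at $Z(0)$. Differentiating $\Phi(Z(u))=ue_1$ shows that the Jacobian is nonsingular. Finally, any polynomial $g(Z)$ can be appended to $Z$ as a new coordinate $z$, with $z-g(Z)$ appended to $\Phi$.
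\end{proof}

\section{Jumps of the optimal partition}\label{sec:jumps}
We begin with the smallest example.

\begin{example}\label{ex:four}
Consider the problem of order $4$
\[
\min\big\{X_{44}-2\epsilon X_{14}\mid X_{11}+X_{22}=1,\ X_{33}=X_{44},\ X\succeq0\big\}.
\]
At $\epsilon=0$, the matrices $X=S=\frac12I$ are strictly feasible. For $\epsilon\ne0$, a strictly complementary pair is
\[
X=\begin{pmatrix}1&0&0&\epsilon\\0&0&0&0\\0&0&\epsilon^2&0\\ \epsilon&0&0&\epsilon^2\end{pmatrix},\qquad
S=\begin{pmatrix}\epsilon^2&0&0&-\epsilon\\0&\epsilon^2&0&0\\0&0&0&0\\-\epsilon&0&0&1\end{pmatrix}.
\]
For $\epsilon=0$, such a pair is $X=\operatorname{diag}(\frac12,\frac12,0,0)$ and $S=\operatorname{diag}(0,0,\frac12,\frac12)$. Thus $v(\epsilon)=-\epsilon^2$, and $\R$ is a nonlinearity interval of type $(2,0,2)$. Nevertheless,
\[
\B(0)=\spn\{e_1,e_2\},\qquad \B(\epsilon)=\spn\{e_1+\epsilon e_4,\,e_3\}\quad(\epsilon\ne0),
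\]
so $\dist(\B(0),\B(\epsilon))=1$ for every $\epsilon\neq0$.
\end{example}

In this example, $e_1$ stays in the primal subspace across the jump, and $e_4$ stays in the dual subspace. Our main result says that one such vector on each side is all that has to survive.

\begin{theorem}\label{thm:main}
Let $\pi_0=(\B_0,\T_0,\N_0)$ and $\pi_1=(\B_1,\T_1,\N_1)$ be partitions of $\R^n$ of the same type. The following are equivalent.
\begin{enumerate}
\item[(a)] Some parametric problem of order $n$ has a nonlinearity interval with a point at which $\pi_0$ is the value of $\pi$ and $\pi_1$ is a one-sided limit of $\pi$.
\item[(b)] $\B_0\cap\B_1\ne\{0\}$, $\N_0\cap\N_1\ne\{0\}$, and the type is not $(1,1,1)$.
\end{enumerate}
If \textup{(b)} holds, then the problem can be chosen so that $v(\epsilon)=-\epsilon^2$, the whole line is a nonlinearity interval, $\pi(0)=\pi_0$, and $\lim_{\epsilon\to0}\pi(\epsilon)=\pi_1$.
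\end{theorem}

The two implications are proved in Sections~\ref{sec:nec} and~\ref{sec:suf}.

\begin{corollary}\label{cor:types}
The types of nonlinearity intervals are exactly the triples $(n_\B,n_\T,n_\N)\neq(1,1,1)$ with $n_\B,n_\N\ge1$. For such a type, $\pi$ is continuous on every nonlinearity interval of that type if and only if
\[
n_\B=n_\N=1,\qquad\text{or}\qquad n_\T=0\ \text{ and }\ \min\{n_\B,n_\N\}=1.
\]
In particular, $\pi$ is continuous on every nonlinearity interval when $n\le3$.
\end{corollary}
\begin{proof}
The first claim follows by taking $\pi_0=\pi_1$. In the listed cases, (b) forces $\pi_0=\pi_1$. In the other cases, let $\pi_0$ consist of coordinate subspaces, and obtain $\pi_1$ by exchanging two coordinates. We exchange between $\B_0$ and $\N_0$ if both have dimension at least $2$, and otherwise between $\T_0$ and the one that has dimension at least $2$.
\end{proof}

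\begin{remark}
Example~\ref{ex:four} also has the least possible number of constraints. By Lemma~\ref{lem:nonzero} below, a nonlinearity interval requires $b\ne0$. If $m=1$, then $y=v(\epsilon)/b$ is continuous, and hence so is $\N$. Adding a small multiple of the projection onto $\N^\perp$ to an optimal $X$ and rescaling shows that $\B=\N^\perp$.
\end{remark}

\subsection{On the necessity of the conditions}\label{sec:nec}
\begin{lemma}\label{lem:nonzero}
On a nonlinearity interval, no optimal $X$ or $S$ is zero, and $v$ is not affine on any open subinterval.
\end{lemma}
\begin{proof}
If $S=0$ is optimal at $\epsilon$, then every feasible $X$ is optimal, so $\B(\epsilon)=\R^n$. Likewise, if $X=0$ is optimal, then $\N(\epsilon)=\R^n$. In both cases the type determines the partition, which would be constant on the interval.

Suppose that $v$ is affine on an open subinterval $J$, and let $X$ be optimal at $\epsilon'\in J$. The affine function $\langle C+\epsilon\bar C,X\rangle-v(\epsilon)$ is nonnegative on $J$ and vanishes at $\epsilon'$. Hence $X$ is optimal throughout $J$, and $\B$ is constant. Any $\epsilon''\in J$ is a convex combination of $\epsilon'$ and another point of $J$, with a positive weight on $\epsilon'$. The same combination of dual optimal solutions is feasible at $\epsilon''$ and complementary to $X$. Therefore $\N(\epsilon')\subseteq\N(\epsilon'')$. By symmetry $\pi$ is constant on $J$, a contradiction.
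\end{proof}

\begin{lemma}\label{lem:meet}
If \textup{(a)} holds, then $\B_0\cap\B_1\ne\{0\}$ and $\N_0\cap\N_1\ne\{0\}$.
\end{lemma}
\begin{proof}
Let $\epsilon_k$ tend to the point $\bar\epsilon$ in (a) from the relevant side, and let $(X_k,S_k)$ be optimal at $\epsilon_k$. By local boundedness, a subsequence converges to a pair $(X,S)$, which is optimal at $\bar\epsilon$. Passing to the limit in $\ran(X_k)\subseteq\B(\epsilon_k)$ and $\ran(S_k)\subseteq\N(\epsilon_k)$ gives $\ran(X)\subseteq\B_0\cap\B_1$ and $\ran(S)\subseteq\N_0\cap\N_1$. Both matrices are nonzero by Lemma~\ref{lem:nonzero}.
\end{proof}

\begin{lemma}\label{lem:111}
No nonlinearity interval has type $(1,1,1)$.
\end{lemma}
\begin{proof}
Suppose that one does. The optimal matrices $X(\epsilon)$ and $S(\epsilon)$ of least norm are semialgebraic and have rank one. On some open subinterval, $v$ is smooth, and $X(\epsilon)=x(\epsilon)x(\epsilon)^T$ and $S(\epsilon)=w(\epsilon)w(\epsilon)^T$ with smooth $x$ and $w$. By Lemma~\ref{lem:nonzero}, this subinterval contains a point $t$ with $v''(t)\ne0$. We have
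\[
\big(x(t)^Tw(\epsilon)\big)^2=\langle C+\epsilon\bar C,X(t)\rangle-v(\epsilon).
\]
Differentiating twice at $\epsilon=t$ gives $2(x^T\dot w)^2=-v''(t)$, where from now on all vectors are evaluated at $t$. Since $x(\epsilon)^Tw(\epsilon)$ vanishes identically,
\begin{equation}\label{eq:transverse}
\dot x^Tw=-x^T\dot w\ne0.
\end{equation}

Let $\mathcal V$ be the space of symmetric matrices with column space in $w^\perp$. The solutions of the primal equations in $\mathcal V$ form an affine set. It contains $X(t)$, but it contains no positive semidefinite matrix of rank $2$, because such a matrix would be optimal at $t$. By separation, some nonzero linear functional on $\mathcal V$ is nonnegative on $\mathcal V\cap\Sym^3_+$ and nonpositive on this affine set. It is then constant on the affine set, with value $0$. Hence it is the restriction of $\langle Z,\cdot\rangle$ for some $Z\in\spn\{A^1,\dots,A^m\}$.

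The quadratic form of $Z$ is nonzero and positive semidefinite on $w^\perp$, and $x^TZx=0$. Thus $Zx$ is a multiple of $w$, and the form is positive definite on the line $\T(t)$. Since $\langle Z,X(\epsilon)\rangle$ is constant, we have $\dot x^TZx=0$, and~\eqref{eq:transverse} yields $Zx=0$. For small $\delta>0$, the matrix $ww^T+\delta Z$ annihilates $x$ and is positive definite on $x^\perp$. It is a dual optimal solution of rank $2$, a contradiction.
\end{proof}

Lemmas~\ref{lem:meet} and~\ref{lem:111} show that (a) implies (b).

\subsection{On the existence of a prescribed jump}\label{sec:suf}
We now assume (b) and construct the problem in Theorem~\ref{thm:main}.

\paragraph{Reduction to cycles.}
Any two flags of subspaces have a common adapted basis. Applying this to $\B_0\subseteq\N_0^\perp$ and $\B_1\subseteq\N_1^\perp$, and using a congruence, we may assume that $\pi_0$ and $\pi_1$ consist of coordinate subspaces. Condition (b) is preserved. Label each index $j$ by two letters from $\{\lab B,\lab T,\lab N\}$, which record the part containing $e_j$ in $\pi_0$ and in $\pi_1$, respectively. By (b), we may assume that index $1$ has label \lab{BB} and index $n$ has label \lab{NN}.

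From now on, labels refer only to the indices $2,\dots,n-1$. View each label as an arc from its first letter to its second. As the two types agree, the in-degree equals the out-degree at each letter. The indices therefore split into directed cycles of length $1$, $2$, or $3$. We call the first letter of a label \emph{current} when $\epsilon=0$, and the second letter current when $\epsilon\ne0$. Put
\[
x:=e_1+\epsilon e_n,\qquad w:=e_n-\epsilon e_1.
\]
It suffices to construct a parametric problem with $v(\epsilon)=-\epsilon^2$ and
\begin{equation}\label{eq:goal}
\begin{aligned}
\B(\epsilon)&=\spn\big(\{x\}\cup\{e_j\mid j\text{ has current letter }\lab B\}\big),\\
\N(\epsilon)&=\spn\big(\{w\}\cup\{e_j\mid j\text{ has current letter }\lab N\}\big).
\end{aligned}
\end{equation}
Indeed, this partition has constant type, determines $\epsilon$, equals $\pi_0$ at $0$, and tends to $\pi_1$.

\paragraph{The problem.}
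Abbreviate $d_j:=X_{jj}$, $\xi_j:=X_{1j}$, and $\eta_j:=X_{jn}$. Let $K$ be the set of indices labeled \lab{BN} or \lab{TN}, and let $L$ be the set of those labeled \lab{NN}. We minimize
\[
X_{nn}-2\epsilon X_{1n}+\sum_{j\in L}d_j
\qquad\text{subject to}\qquad X\succeq0,\quad X_{11}+\sum_{j\in K}d_j=1,
\]
and subject to the homogeneous equations listed for each cycle in Table~\ref{tab:cycles}.

\begin{table}[ht]
\centering
\caption{The equations attached to a cycle with indices $p$, $q$, $r$.}\label{tab:cycles}
\smallskip
\begin{tabular}{ccccl}
\hline
Row & $p$ & $q$ & $r$ & Equations\\
\hline
1 & \lab{BB} & & & $d_p=X_{11}$\\
2 & \lab{NN} & & & none\\
3 & \lab{BN} & \lab{NB} & & $d_q=X_{nn}$\\
4 & \lab{BT} & \lab{TB} & & $d_p=\xi_p,\quad \eta_q=0,\quad \xi_q=\eta_p,\quad d_q=X_{nn}+\eta_p$\\
5 & \lab{NT} & \lab{TN} & & $d_p=\eta_p,\quad d_q=\xi_p+\eta_q$\\
6 & \lab{BT} & \lab{TN} & \lab{NB} & $d_p=\xi_p,\quad \eta_p=X_{qr},\quad d_q=X_{pr},\quad d_r=X_{nn}$\\
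7 & \lab{NT} & \lab{TB} & \lab{BN} & $d_p=\eta_p,\quad \xi_p=X_{qr},\quad d_q=X_{nn}+X_{pr}$\\
\hline
\end{tabular}
\end{table}

The only cycle missing from the table is \lab{TT}. If the set $M$ of indices labeled \lab{TT} is nonempty, we apply the first applicable rule below.
\begin{enumerate}
\item[(T1)] If there is a cycle of length at least $2$, fix one and impose $d_j=X_{pq}$ for $j\in M$.
\item[(T2)] If some $p$ has label \lab{NN}, impose $d_j=\xi_p$ for $j\in M$.
\item[(T3)] If some $p$ has label \lab{BB}, impose $\xi_p=0$ and $d_j=\eta_p$ for $j\in M$.
\item[(T4)] Otherwise $M=\{2,\dots,n-1\}$, and $|M|\ge2$ because the type is not $(1,1,1)$. Fix distinct $p,q\in M$. Impose $\xi_p=0$, $d_p=\xi_q$, and $d_j=\eta_p$ for $j\in M\setminus\{p\}$.
\end{enumerate}

\paragraph{Optimal solutions of the required ranks.}
Define
\[
X^\circ:=xx^T+\sum_{j:\,\lab{BB}}e_je_j^T+\epsilon^2\sum_{j:\,\lab{NB},\lab{TB}}e_je_j^T,\qquad
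S^\circ:=ww^T+\sum_{j\in L}e_je_j^T+\epsilon^2\sum_{j\in K}e_je_j^T.
\]
The matrix $X^\circ$ satisfies all the equations. On their solution set, the objective equals $\langle S^\circ,X\rangle-\epsilon^2$, so $S^\circ$ is dual feasible. Since $X^\circ S^\circ=0$, both are optimal and $v(\epsilon)=-\epsilon^2$.

The optimal value fixes the multiplier of the only inhomogeneous equation. Hence the optimal matrices $S$ are exactly the positive semidefinite matrices of the form
\begin{equation}\label{eq:dual}
S=S^\circ+\sum_i\lambda_iH^i,
\end{equation}
where $\langle H^i,X\rangle$ is the left side minus the right side of the $i$th homogeneous equation.

For $\epsilon\ne0$, the column spaces of $X^\circ$ and $S^\circ$ are the spaces in~\eqref{eq:goal}. For $\epsilon=0$, take a small $\delta>0$. Set $d_j=\delta$ for \lab{BN}, $d_j=\xi_j=\delta$ for \lab{BT}, and $d_j=X_{11}$ for \lab{BB}. Determine $X_{11}$ from the inhomogeneous equation, and let all other entries be zero. In~\eqref{eq:dual}, give the multiplier $\delta$ to the equations $d_j=X_{nn}$ for \lab{NB} and $d_j=\eta_j$ for \lab{NT}, and give zero to the rest. By a Schur complement, the two resulting matrices are positive semidefinite with the column spaces in~\eqref{eq:goal}. This proves the inclusions $\supseteq$ in~\eqref{eq:goal} for every $\epsilon$.

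\paragraph{Maximality of the ranks.}
By complementarity with the solutions just found, every optimal pair satisfies
\begin{align}
&Xw=0,\ \text{ so }\eta_j=\epsilon\xi_j, && Xe_j=0\ \text{ if the current letter of $j$ is \lab N},\label{eq:ruleX}\\
&Sx=0,\ \text{ so }S_{1j}=-\epsilon S_{jn}, && Se_j=0\ \text{ if the current letter of $j$ is \lab B}.\label{eq:ruleS}
\end{align}
At $\epsilon=0$, this gives $Xe_n=0$ and $Se_1=0$. Recall that a zero diagonal entry of a positive semidefinite matrix forces its row to vanish. It therefore remains to prove $d_j=S_{jj}=0$ whenever the current letter of $j$ is \lab T.

In rows 4--7 of the table, that index is $p$ when $\epsilon\ne0$ and $q$ when $\epsilon=0$. Within each row, denote the multipliers by $\lambda_1,\lambda_2,\dots$ in the order of the equations, so that $S_{pp}=\lambda_1$. In each list below, the quantities vanish successively by the equations of the row and~\eqref{eq:dual}--\eqref{eq:ruleS}.

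\begin{center}
\begin{tabular}{ccll}
\hline
Row & Parameter & Primal quantities & Dual quantities\\
\hline
4 & $\epsilon\ne0$ & $\eta_q,\ \xi_q,\ \eta_p,\ \xi_p,\ d_p$ & $Se_q,\ \lambda_3,\ \lambda_4,\ S_{pn},\ S_{1p},\ \lambda_1$\\
  & $\epsilon=0$ & $X_{nn},\ \eta_p,\ d_q$ & $S_{1q},\ \lambda_3,\ Se_p,\ S_{pn},\ \lambda_4=S_{qq}$\\
5 & $\epsilon\ne0$ & $Xe_q,\ \xi_p,\ \eta_p,\ d_p$ & $S_{1q},\ S_{qn},\ \lambda_2,\ S_{1p},\ S_{pn},\ \lambda_1$\\
  & $\epsilon=0$ & $\eta_p,\ \eta_q,\ d_p,\ \xi_p,\ d_q$ & $S_{1p},\ \lambda_2=S_{qq}$\\
6 & $\epsilon\ne0$ & $Xe_q,\ X_{qr},\ \eta_p,\ \xi_p,\ d_p$ & $Se_r,\ \lambda_2,\ S_{pn},\ S_{1p},\ \lambda_1$\\
  & $\epsilon=0$ & $Xe_r,\ X_{pr},\ d_q$ & $Se_p,\ S_{pr},\ \lambda_3=S_{qq}$\\
7 & $\epsilon\ne0$ & $Xe_r,\ X_{qr},\ \xi_p,\ \eta_p,\ d_p$ & $Se_q,\ \lambda_2,\ S_{1p},\ S_{pn},\ \lambda_1$\\
  & $\epsilon=0$ & $X_{nn},\ \eta_p,\ d_p,\ X_{pr},\ d_q$ & $Se_r,\ S_{pr},\ \lambda_3=S_{qq}$\\
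\hline
\end{tabular}
\end{center}

In row 5 with $\epsilon\neq0$, the entry $S_{1q}$ is zero because $\xi_q$ occurs in no equation. Different cycles share only the entries $X_{11}$ and $X_{nn}$, and Table~\ref{tab:cycles} never uses $X_{pq}$. Thus neither the other cycles nor (T1) affect these deductions.

We turn to the indices in $M$.
\begin{itemize}
\item Under (T1), for every $\epsilon$, one of the rows $p,q$ of $X$ vanishes and one of the rows $p,q$ of $S$ vanishes. Hence $d_j=X_{pq}=0$ and $\sum_{j\in M}S_{jj}=-2S_{pq}=0$.
\item Under (T2), we have $d_j=\xi_p=0$. Since $\eta_p$ occurs in no equation, $S_{pn}=0$, and so $\sum_{j\in M}S_{jj}=-2S_{1p}=0$.
\item Under (T3), we have $d_j=\eta_p=\epsilon\xi_p=0$ and $\sum_{j\in M}S_{jj}=-2S_{pn}=0$.
\item Under (T4), $\eta_p=\epsilon\xi_p=0$ gives $d_j=0$ for $j\ne p$, and then $d_p=\xi_q=0$. Since $\eta_q$ occurs in no equation, $S_{qn}=0$. Hence $S_{pp}=-2S_{1q}=0$, and then $\sum_{j\in M\setminus\{p\}}S_{jj}=-2S_{pn}=0$.
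\end{itemize}
The diagonal of $S$ is nonnegative, so~\eqref{eq:goal} follows.

\paragraph{The interior point condition.}
Take a small $\delta>0$. Set $X_{nn}=1$ and
\[
d_j=\begin{cases}1&\text{for \lab{NN}, \lab{NB}, \lab{TB}},\\ X_{11}&\text{for \lab{BB}},\\ \delta&\text{for \lab{BN}, \lab{BT}, \lab{NT}, \lab{TN}},\\ \delta/2&\text{for \lab{TT}},\end{cases}
\qquad X_{11}=1-\delta|K|.
\]
Give the value $\delta$ to $\xi_p$ in rows 4 and 6, to $\eta_p$ in rows 5 and 7, to $\eta_q$ in row 5, and to $X_{pr}$ in row 6. Give the value $\delta/2$ to the off-diagonal entries that (T1)--(T4) equate with a diagonal entry. Let the other off-diagonal entries be zero. All equations then hold.

The principal submatrix on the indices whose diagonal entry is $\delta$ or $\delta/2$ is $\delta$ times a fixed positive definite matrix, since its only possible nonzero off-diagonal entry is $X_{pq}=\delta/2$ from (T1). The complementary principal submatrix tends to the identity, and the remaining entries are $O(\delta)$. By a Schur complement, $X\succ0$ for small $\delta$.

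Finally, every optimal $X$ at $\epsilon=0$ has diagonal entries at most $1$. For \lab{BT}, this follows from $d_j^2=\xi_j^2\le X_{11}d_j$, and for the other indices it is immediate. So the optimal set is bounded, and $(\mathrm D_0)$ is strictly feasible. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{On the number of jumps}
The jump in Example~\ref{ex:four} occurs when the entry $X_{14}$ passes through zero. Driving that entry by a Chebyshev polynomial produces many jumps.

\begin{proposition}\label{prop:many}
For every $k\ge1$, there is a parametric problem of order $2k+2$ for which $\R$ is a nonlinearity interval, strict complementarity holds everywhere, and $\pi$ has $2^{k-1}$ points of discontinuity.
\end{proposition}
\begin{proof}
Take diagonal blocks $Y^1,\dots,Y^k\in\Sym^2_+$ and $p,q\in\R_+$. Minimize $\sum_{i=1}^k9^{-i}Y^i_{22}-2\epsilon Y^1_{12}$ subject to
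\[
Y^i_{11}=1,\quad Y^{i+1}_{12}=Y^i_{22}-2\quad(i<k),\qquad Y^k_{11}+p=1,\quad q=Y^k_{22}.
\]
Taking $p=\frac12$ and choosing the entries $Y^i_{22}$ successively large gives a strictly feasible point. At $\epsilon=0$ the sublevel sets are compact, so Assumption~\ref{ass2} holds.

For $z\in\R$, define
\[
z_1:=z,\quad z_{i+1}:=z_i^2-2,\qquad \lambda_k:=9^{-k},\quad \lambda_i:=9^{-i}+2z_{i+1}\lambda_{i+1}.
\]
We claim that every $\lambda_i$ is positive. If $|z_{i+1}|\le2$, then $|z_j|\le2$ for all $j>i$. In that case $|\lambda_{i+1}|\le9^{-i-1}/(1-\frac49)=9^{-i}/5$, and so $\lambda_i>0$. Otherwise $z_{i+1}>2$, and the claim follows by downward induction.

Put $\epsilon:=\lambda_1z$. This polynomial has the sign of $z$, so it maps $\R$ onto $\R$. The blocks $Y^i=(1;z_i)(1;z_i)^T$, $p=0$, $q=z_k^2$ are primal feasible. By the recursion for $\lambda_i$, the corresponding blocks
\[
\lambda_i(z_i;-1)(z_i;-1)^T\quad(i\le k),\qquad \lambda_kz_k^2,\qquad 0
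\]
are dual feasible at $\epsilon$. This pair is strictly complementary if $z_k\ne0$. If $z_k=0$, we obtain a strictly complementary pair by changing the last three primal blocks to $\operatorname{diag}(\frac12,0),\frac12,0$ and the last three dual blocks to $\operatorname{diag}(0,\frac12\lambda_k),0,\frac12\lambda_k$.

The type is thus always $(k+1,0,k+1)$. The first block of $\B(\epsilon)$ determines $z$, so $z\mapsto\epsilon$ is a homeomorphism and $\pi$ is injective. The coordinate vector of $p$ lies in $\B(\epsilon)$ when $z_k=0$, and in $\N(\epsilon)$ otherwise. For $z=2\cos\theta$ we have $z_k=2\cos(2^{k-1}\theta)$, so $z_k$ has $2^{k-1}$ real zeros.
\end{proof}

\section{Problems without transition points}\label{sec:universal}
Theorem~\ref{thm:main} keeps the order fixed and concerns one point. We now allow additional coordinates and prescribe the behavior on the whole line. Since $\B(\epsilon)$ is always semialgebraic, the hypothesis of the next theorem cannot be weakened.

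\begin{theorem}\label{thm:universal}
Let $\W(\epsilon)$, $\epsilon\in\R$, be a semialgebraic family of subspaces of $\R^d$, not necessarily continuous or of constant dimension. Then there is a parametric problem with $v(\epsilon)=-\epsilon^2$, strictly complementary at every $\epsilon\in\R$, such that
\[
\B(\epsilon)=\W(\epsilon)\oplus\B'(\epsilon)\subseteq\R^d\oplus\R^{n-d},
\]
where $\B'(\epsilon)$ has constant dimension and determines $\epsilon$. In particular, if $\W(\epsilon)$ has constant dimension, then $\R$ is a nonlinearity interval.
\end{theorem}

Let $P(s)$ be the orthogonal projection onto $\W(s)$, and let $Q(t):=I-P(t)$. We will write $(s-t)^2=\langle X(s),S(t)\rangle$ with positive semidefinite matrices whose first blocks are positive multiples of $P(s)$ and $Q(t)$. The following lemma supplies the blocks that compensate for this first one.

\begin{lemma}\label{lem:local}
There exist a finite nonempty set $F\subset\R$, a positive function $\kappa$ on $\R\setminus F$, and an integer $\rho$ with the following property. For every component $J$ of $\R\setminus F$, there is a map $X_J:J\to\Sym_+^{n_J}$ such that
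\begin{enumerate}
\item each $X_J(s)$ has rank $\rho$, and their column spaces together span $\R^{n_J}$;
\item for every $t\notin F$ and all sufficiently small $\beta>0$, depending on $t$, some $S\succeq0$ satisfies
\begin{equation}\label{eq:local}
\langle X_J(s),S\rangle=\kappa(s)(s-t)^2-\beta\langle P(s),Q(t)\rangle\qquad\text{for all }s\in J,
\end{equation}
with $X_J(t)+S\succ0$ if $t\in J$, and $S\succ0$ if $t\notin J$.
\end{enumerate}
\end{lemma}
\begin{proof}
On either side of a point $a\in\R$, use the coordinate $\tau=|s-a|$ and put $\kappa=1$. Near $\pm\infty$, use $\tau=1/|s|$ and put $\kappa=s^{-2}$. In each case, apply Lemma~\ref{lem:param} to $P$ as a function of $\tau$, so that $\tau=u^k$. For a second value $u'$, write $Z=Z(u)$, $Z'=Z(u')$, and $\tau'=u'^k$.

We have $\Phi(Z)-\Phi(Z')=G(Z,Z')(Z-Z')$, where the polynomial matrix $G$ is the average of the Jacobian over the segment from $Z'$ to $Z$. Hence
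\[
(u-u')^2=(Z-Z')^TG^TG\,(Z-Z').
\]
Write $G^TG=H(\mathbf m(Z),Z')$, where $\mathbf m(Z)$ is a vector of monomials and the symmetric polynomial matrix $H$ is affine in its first argument. This matrix is positive definite at $Z=Z'=Z(0)$. Choose a simplex that contains $\mathbf m(Z(0))$ in its interior and is so small that $H(\mathbf m_i,Z(0))\succ0$ at each vertex $\mathbf m_i$. After decreasing $\delta$, the barycentric coordinates $\gamma_i(u)$ of $\mathbf m(Z(u))$ are positive, and $H(\mathbf m_i,Z')\succ0$, for $u,u'\in[0,\delta]$. Multiplying by $(u^{k-1}+u^{k-2}u'+\dots+u'^{k-1})^2$, we obtain
\begin{equation}\label{eq:positive}
(\tau-\tau')^2=\sum_i\sum_{l=0}^{2k-2}\gamma_i(u)\,u^l\,(Z-Z')^TH_{il}(u')(Z-Z'),\qquad H_{il}(u')\succ0,
\end{equation}
for $u,u'\in(0,\delta)$, where $\sum_i\gamma_i=1$.

By the compactness of $[-\infty,\infty]$, finitely many of these one-sided neighborhoods cover all but finitely many points of $\R$. Let $F$ consist of their finite endpoints. Each component $J$ of $\R\setminus F$ lies in one of the neighborhoods, and we use the coordinate and the function $\kappa$ of that one. Let $(\tau_0,\tau_1)$ be the range of $\tau$ on $J$. Define $X_J(s)$ as the block diagonal matrix with the blocks
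\[
\gamma_i(u)u^l\,(1;Z)(1;Z)^T\ \text{ for all }i,l,\qquad \tau-\tau_0,\qquad\tau_1-\tau,
\]
and one more positive scalar block that makes the trace constant. The rank is constant on $J$. By splitting the last block into several equal scalars, we make the rank the same for all $J$. Note that the blocks with $l=0$ add up to $(1;Z)(1;Z)^T$.

Let $t\in J$, with coordinate $u'$. Then $\kappa(s)(s-t)^2=c(\tau-\tau')^2$, where $c=1$ or $c=t^2>0$. Since $P$ has constant rank on $J$,
\[
\langle P(s),Q(t)\rangle=\tfrac12\|P(s)-P(t)\|^2=(Z-Z')^TD(Z-Z')
\]
for a fixed symmetric matrix $D$. Let $S$ have the blocks
\[
(-Z',\,I)^T\big(cH_{il}(u')-[l=0]\,\beta D\big)(-Z',\,I),
\]
and zeros in the scalar positions. Then~\eqref{eq:local} follows from~\eqref{eq:positive}. For small $\beta$, each of these blocks is positive semidefinite with kernel spanned by $(1;Z')$. Thus $X_J(t)+S\succ0$.

Let $t\notin J\cup F$. Then $\kappa(s)(s-t)^2=g(\tau)^2$, where $g$ is affine and has no zero on $[\tau_0,\tau_1]$. We may assume that $g$ is positive there, with minimum $g_0>0$. Consider
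\[
g^2=(g-g_0)^2+2g_0(g-g_0)+g_0^2.
\]
The first term is the square of an affine function of $Z$. The second is a nonnegative multiple of $\tau-\tau_0$ or $\tau_1-\tau$. The third is a positive multiple of $\trace X_J(s)$. Hence $g^2=\langle X_J(s),S_0\rangle$ with $S_0\succ0$. Since $\langle P(s),Q(t)\rangle$ is a linear function of $X_J(s)$, a small perturbation of $S_0$ gives~\eqref{eq:local}.

Finally, compress $X_J$ and $S$ to the span of the column spaces of the matrices $X_J(s)$. This preserves the ranks, the inner products, and the definiteness properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
The constant subspace $\bigcap_\epsilon\W(\epsilon)$ can be realized by a direct summand with the constraint $X=I$ and zero objective. The subspace $(\sum_\epsilon\W(\epsilon))^\perp$ can be realized by a summand with no equations and the objective $\trace X$. We may thus assume that the spaces $\W(\epsilon)$ span $\R^d$ and have intersection $\{0\}$.

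For each $t\in\R$, choose $\beta(t)\in(0,1]$ with $d\,\beta(t)<\frac12(a-t)^2$ for all $a\in F\setminus\{t\}$. For $t\notin F$, we also require that Lemma~\ref{lem:local} apply to every $J$, and we call the resulting matrix $S_J(t)$. For $t\in F$, put $S_J(t):=I$. For $s$ in a component $J$, choose $\alpha(s)>0$ with
\[
\alpha(s)\kappa(s)\le\tfrac12,\qquad \alpha(s)\big(d+\trace X_J(s)\big)<\tfrac12(s-a)^2\quad\text{for all }a\in F,
\]
and put $\theta(s):=1-\alpha(s)\kappa(s)$. For $s\in F$, put $\alpha(s):=1$ and $\theta(s):=\frac12$. Let $\chi$ equal $\frac12$ on $F$ and $1$ elsewhere, and extend each $X_J$ by zero outside $J$. No continuity is required of these choices.

Define block diagonal matrices $X(s)$ and $S(t)$ as follows:
\[
\begin{array}{lll}
\text{block of }X(s)&\text{block of }S(t)&\\ \hline
\alpha(s)P(s)&\beta(t)Q(t)&\\
\theta(s)(1;s)(1;s)^T&\chi(t)(t;-1)(t;-1)^T&\\
\alpha(s)X_J(s)&S_J(t)&\text{for each }J,\\
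{[s=a]}\,I_{\rho+1}&\chi(t)R(a,t)I_{\rho+1}/(\rho+1)\quad&\text{for each }a\in F,\\
\chi(s)R(s,a)&{[t=a]}&\text{for each }a\in F.
\end{array}
\]
Here $R(s,t)$ is $(s-t)^2$ minus the sum of the inner products of the blocks in the first three lines. By~\eqref{eq:local}, $R(s,t)=0$ when $s,t\notin F$. If $s$ or $t$ lies in $F$, then the second line contributes at most $\frac12(s-t)^2$. In that case our choices give $R(s,t)>0$ for $s\ne t$, while $R(a,a)=0$. It follows that all blocks are positive semidefinite, and that
\begin{equation}\label{eq:kernel}
\langle X(s),S(t)\rangle=(s-t)^2,\qquad X(t)+S(t)\succ0\qquad\text{for all }s,t\in\R.
\end{equation}
Outside its first block, $X(s)$ has rank $1+\rho+|F|$ for $s\notin F$, and rank $1+(\rho+1)+(|F|-1)$ for $s\in F$. These two numbers agree.

Let the primal equations define the affine hull of all the matrices $X(s)$. Put $C:=S(0)$ and $\bar C:=\frac12(S(1)-S(-1))$. By~\eqref{eq:kernel}, the functional $\langle S(t)-C-t\bar C,\cdot\rangle$ has the constant value $t^2$ on this affine hull. Hence $S(t)$ is dual feasible at $\epsilon=t$. Therefore $(X(\epsilon),S(\epsilon))$ is a strictly complementary optimal pair, and $v(\epsilon)=-\epsilon^2$. The second block of $\B(\epsilon)=\ran(X(\epsilon))$ determines $\epsilon$.

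In every block, the column spaces of the matrices $X(s)$ span the whole space, and so do those of the matrices $S(t)$. An average of finitely many $X(s)$ is therefore positive definite. The same holds for a convex combination of finitely many $S(t_i)$ with positive weights. If we include values $t_i$ of both signs, then we can choose the weights so that the mean of the $t_i$ is $0$. This verifies Assumption~\ref{ass2}.
\end{proof}

\begin{corollary}\label{cor:hide}
Every parametric problem, with optimal value function $v$, is a direct summand of a parametric problem whose optimal value function is $v(\epsilon)-\epsilon^2$ and for which $\interior(\E)$ is a single nonlinearity interval. If the given problem is strictly complementary throughout $\interior(\E)$, then so is the new one.
\end{corollary}
\begin{proof}
Let $U\subseteq\R$ be semialgebraic. Apply Theorem~\ref{thm:universal} with $d=1$, taking $\W(\epsilon)=\R$ on $U$ and $\W(\epsilon)=\{0\}$ elsewhere. We get a strictly complementary problem $\mathcal G_U$ with $\dim\B(\epsilon)=\text{const}+[\epsilon\in U]$.

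Form a problem $\mathcal H_U$ from $\mathcal G_U$ by adding two indices $i,j$ and the equations $X_{jj}=1$ and $X_{ii}=X_{1j}$. The interior point condition persists: take $X_{ii}$ small and positive in the primal, and $S_{ii}=1$ and $S_{jj}$ large in the dual. We always have $e_j\in\B(\epsilon)$. This forces both new multipliers to vanish at optimality, so $\N(\epsilon)$ is unchanged. An optimal $X$ can have $X_{1j}>0$ exactly when $\epsilon\in U$. Hence $\dim\T(\epsilon)=[\epsilon\notin U]$ for $\mathcal H_U$.

Add to the given problem the summands $\mathcal H_U$ with $U=\{\epsilon\in\interior(\E)\mid\dim\T(\epsilon)\ge l\}$, for $l=1,\dots,\max\dim\T$. This makes $\dim\T$ constant on $\interior(\E)$. Let $r(\epsilon)$ be the dimension of $\B(\epsilon)$ for the resulting problem. Add the summands $\mathcal G_U$ with $U=\{\epsilon\in\interior(\E)\mid r(\epsilon)<l\}$, for $l=1,\dots,1+\max r$. The type is now constant, and $\pi$ is injective because at least one summand has been added. Dividing the objective of each added summand by the number of added summands leaves the partitions unchanged and gives the stated value function.
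\end{proof}

\begin{example}\label{ex:kink}
A small instance of this cancellation is the direct sum of the two problems
\[
\min\{\epsilon(p-q)\mid p+q=1,\ p,q\ge0\},\qquad
\min\{X_{33}-2\epsilon X_{13}\mid X_{11}=1,\ X_{22}=X_{33},\ X\in\Sym^3_+\}.
\]
Their types are $(2,0,0)$ and $(1,0,2)$ at $\epsilon=0$, and $(1,0,1)$ and $(2,0,1)$ elsewhere. The sum has order $5$, and $\R$ is a nonlinearity interval of type $(3,0,2)$. Its optimal value function $-|\epsilon|-\epsilon^2$ is not differentiable at $0$. Every optimal solution has $p=1$ for $\epsilon<0$ and $p=0$ for $\epsilon>0$, so no selection of primal optimal solutions is continuous.
\end{example}

\section{Implications for the approximation of the optimal partition}\label{sec:approx}
For $\mu>0$, let $X^\mu(\epsilon)$ and $S^\mu(\epsilon)$ be the central solution, i.e., the unique feasible pair with $XS=\mu I$. We recall what we need from~\cite[Section~2.3]{MT20}. The condition number $\sigma(\epsilon)$ is the largest $\sigma$ for which some optimal $X$ and some optimal $S$ dominate $\sigma$ times the projections onto $\B(\epsilon)$ and $\N(\epsilon)$, respectively. Below a threshold $\tilde\mu(\epsilon)\le\sigma(\epsilon)^2/n^2$, the $n_\B$ largest eigenvalues of $X^\mu(\epsilon)$ are at least $\sigma(\epsilon)/n$. The span of their eigenvectors is the approximation of $\B(\epsilon)$, which we denote by $\B^\mu(\epsilon)$.

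\begin{proposition}\label{prop:approx}
In Example~\ref{ex:four}, for every $\epsilon\ne0$ and every $0<\mu<\min\{\tilde\mu(0),\tilde\mu(\epsilon)\}$,
\[
\dist\big(\B^\mu(0),\B^\mu(\epsilon)\big)=1.
\]
\end{proposition}
\begin{proof}
Fix any value of the parameter and $\mu<\tilde\mu$. For an optimal pair $(X,S)$, the identity $\langle X^\mu-X,S^\mu-S\rangle=0$ gives $\langle X^\mu,S\rangle\le n\mu$. Hence a unit vector $e\in\N$ satisfies $e^TX^\mu e\le n\mu/\sigma<\sigma/n$. If $e$ is also an eigenvector of $X^\mu$, then it is orthogonal to $\B^\mu$.

Changing the sign of the second coordinate preserves the data. By the uniqueness of the central solution, $e_2$ is an eigenvector of $X^\mu(\epsilon)$. For $\epsilon\ne0$ we have $e_2\in\N(\epsilon)$, and so $e_2\perp\B^\mu(\epsilon)$. At $\epsilon=0$, all sign changes preserve the data, so $X^\mu(0)$ is diagonal. Since $e_3,e_4\in\N(0)$, we get $\B^\mu(0)=\spn\{e_1,e_2\}$.
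\end{proof}

Theorems~4.1 and~4.4 of~\cite{MT20} bound this distance on a nonlinearity interval, for $\mu$ in the same range, under a further smallness hypothesis that depends on $\mu$. Under that hypothesis their bounds are at most $\frac45$. Consequently, in Example~\ref{ex:four}, no pair $(\mu,\epsilon)$ with $\epsilon\ne0$ satisfies the hypotheses of either theorem. Proposition~\ref{prop:approx} shows that sharper estimates cannot remedy this. Even under strict complementarity, there is no general bound that tends to zero with $\epsilon$ uniformly over this range of $\mu$.

\section{Concluding remarks and open questions}\label{sec:conclusion}
We determined what the constancy of dimensions implies about a one-sided limit of the optimal partition: one primal direction and one dual direction persist, and type $(1,1,1)$ does not occur. Every jump compatible with these restrictions is realized in the same order. We also showed that all transition points of a problem can be cancelled by a direct summand. Therefore, a regularity property that passes to direct summands holds on all nonlinearity intervals only if it holds throughout $\interior(\E)$ for every parametric problem.

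Three questions remain. Theorem~\ref{thm:main} does not describe, in a fixed order, which pairs of distinct left and right limits can occur at the same point. We do not claim that the number of jumps in Proposition~\ref{prop:many} is the largest possible. Finally, the order of the summand in Corollary~\ref{cor:hide} grows with the number of transition points, and we do not know whether an order polynomial in $n$ always suffices.

\end{document}
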